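# Consistency of Single Linkage by Nested Cubes

Claude

*Autonomous unpublished manuscript*

Hartigan (1981) showed that single linkage separates high-density clusters completely on the line, that it fails to do so in $r\ge2$ dimensions, and that it still separates positive fractions of them across a deep valley. A short proof is given that is the same for all $r\ge 2$ and uses no contour counting, planar duality, or theorem of percolation. One lemma on nested cubes builds the big clusters, shows that the other clusters are small, and shows that none crosses the valley. The density has compact level sets, the clusters have interior points, and the distance is comparable to the euclidean one. On the line, a noneuclidean distance requires a deep enough valley. For $r\ge2$ the whole theorem is proved for continuous densities. It is also proved for discontinuous densities whose clusters are closures of connected open sets, with a null boundary required for the inconsistency statement and a Lipschitz boundary for bounding the small clusters at the edge. Examples show that the theorem as printed is false without some conditions of this kind.

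KEY WORDS: Single linkage; Fractional consistency; High-density clusters; Renormalization.

## 1. SINGLE LINKAGE AND HIGH-DENSITY CLUSTERS

Link two of $n$ points whenever their distance $d$ is at most $\delta$. The components of the resulting graph are the *single-linkage clusters* at level $\delta$. They merge as $\delta$ grows, so any two of them, at whatever levels, are nested or disjoint. When the points are sampled from a density $f$, one hopes that these clusters will locate the components of the sets $\{f\ge c\}$.

Hartigan (1981, Theorem 2) describes how far they do. The difficult step is to show that a dense region holds one big cluster and no other of appreciable diameter. He does this in the plane by counting chains of empty cells. In higher dimensions he cuts space into planes, connects the big clusters of neighboring planes, and follows any other cluster across them. A separate count deals with the valley, and the one-dimensional case is quoted from Hartigan (1977). The textbook treatment of dense regions counts contours and needs a topological lemma on the connectedness of boundaries (see Penrose 2003, Chs. 9 and 10, and Timár 2013). Penrose (1995) uses supercritical continuum percolation to remove the requirement that the valley be deep; that sharpening is not reproved here. Chaudhuri et al. (2014) obtain full consistency by changing the algorithm.

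In this paper, bad cells are marked, and a larger cube is marked when two of its subcubes are. Deleting all marked cubes leaves a *core*, which is connected and which every long chain of points must visit. In a dense region the bad cells are those with holes, so every long chain joins the cluster of the core. In a valley the bad cells are the occupied ones, so there is no long chain.

The ingredients have earlier sources. Allowing one bad subcube, and the resulting proof of connectedness, come from the work of Chayes, Chayes, and Durrett (1988) on fractal percolation. Durand, Romashchenko, and Shen (2012) treat planar percolation by removing sparse defects scale by scale, following ideas of Gács, and Sapozhnikov (2017) uses similarly perforated lattices for correlated models. Passing from a long path to a shorter one at the next scale is familiar from proofs that sparse sets do not percolate, such as Gouéré (2008). The contribution here is to let that last step also prove uniqueness of the big cluster, so that one lemma carries the theorem.

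Throughout, the $n$ points are independent, with law $P$ and density $f$ on $R^r$. The set $\{f\ge c\}$ is compact for each $c>0$, so $f$ is upper semicontinuous and bounded. The distance satisfies
$$a|x-y|\le d(x,y)\le b|x-y|,\qquad 0<a\le b<\infty .$$
Diameters and nearness are euclidean unless $d$ is named. *With high probability* means with probability tending to one as $n\to\infty$.

## 2. CONNECTIVITY OF SAMPLES IN NESTED CUBES

Fix $\rho>0$, put $h=(\rho/n)^{1/r}$, and link points at level $\delta=ah$. A *chain* is a sequence of sample points, each linked to the next, so its steps have length at most $h$. Partition $R^r$ by a grid into half-open cubes of edge $h$, called *cells*.

Probabilities will be computed for a Poisson process of intensity $nf$, which is independent on disjoint sets. The process has exactly $n$ points with probability at least $1/(e\sqrt n)$, and it is then distributed as the sample. So *an event of Poisson probability $o(n^{-1/2})$ has probability tending to zero for the sample* (this device is in Mitzenmacher and Upfal 2005, Ch. 5).

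**Lemma 1.** If $f\ge v>0$ on a ball, then with high probability some sample point in the ball is linked to no other.

*Proof.* The ball includes of order $n$ disjoint $3\times\cdots\times3$ arrays of cells. Independently, each has one point in its central cell and none elsewhere with probability at least $\rho v\exp(-3^r\rho\sup f)$. Such a point has no link, and the probability that every array fails is exponentially small in $n$. ∎

Now let $r\ge2$ and $M=3^{r+2}$. Cells are *0-blocks*. The *$j$-blocks* form the grid of edge $M^jh$, and each consists of $M^r$ blocks of rank $j-1$, its *children*. Two blocks *touch* if their closures meet. A union of blocks of one rank is *face-connected* if one can travel between any two of them through common $(r-1)$-dimensional faces.

Suppose that some cells are *marked*. Recursively, **mark a block if at least two of its children are marked**. If $U$ is a union of $t$-blocks, its *core* is what remains after deleting all marked blocks of ranks $0,\dots,t$.

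**Lemma 2.** Let $U$ be a union of unmarked $t$-blocks.

I. Every $t$-block of $U$ includes a cell of the core. If $U$ is face-connected, so is the core.

II. A sequence in $U$ with steps of length at most $h$, which visits two $t$-blocks that do not touch, has a term in the core.

*Proof.* Put $U_t=U$, and let $U_{j-1}$ be the union of the unmarked children of the blocks of $U_j$. Each block loses at most one child, and $U_0$ is the core. It suffices to pass from $U_j$ to $U_{j-1}$.

For I, an $M\times\cdots\times M$ array stays nonempty and face-connected when one member is deleted, because $r\ge2$. Two blocks with a common face have $M^{r-1}\ge3$ disjoint pairs of children meeting across it, and at most two of these pairs lose a member.

For II, suppose that a sequence in $U_j$ visits two $j$-blocks that do not touch, and take a shortest run of consecutive terms that does so. In each coordinate the index of the $j$-block changes by at most one per step. By minimality, the run uses at most three indices in every coordinate, and exactly three in some coordinate. It therefore meets at most $3^r$ blocks, and these have at most $3^r$ marked children in all.

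In that coordinate the run crosses the middle one of three layers of $j$-blocks. Cut this layer into $M/3>3^r$ bands, each three children thick. Some band includes none of those marked children. Since the run crosses this band, a part of it stays inside the band and goes from the first layer of children to the third. That part lies in $U_{j-1}$ and visits two $(j-1)$-blocks that do not touch. ∎

From now on take $t=\lceil\log_2\log n\rceil$. The edge of a $t$-block is then $h$ times at most a power of $\log n$, and tends to zero. For compact $K$, let $U(K)$ be the union of the $5\times\cdots\times5$ arrays of $t$-blocks centered on the $t$-blocks that meet $K$. If $K$ is connected, then $U(K)$ is face-connected, because the blocks meeting $K$ are connected by touching, and the arrays about touching blocks overlap.

**Lemma 3.** Let $K$ be a compact subset of an open set $G$, let $\epsilon>0$, and let $0<\theta\le1/10$. Suppose that the mark of each cell is determined by the Poisson points in it, and that each cell inside $G$ is marked with probability at most $\theta M^{-2r}$. Then the following hold for large $n$.

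I. Each point of $U(K)$ lies outside the core with probability at most $2\theta$.

II. Except with probability $O(1/n)$, no $t$-block of $U(K)$ is marked, and every chain of diameter at least $\epsilon$ that meets $K$ has a point in the core.

*Proof.* For large $n$, $U(K)\subset G$. Let $q_j$ be the largest probability that a $j$-block in $U(K)$ is marked. Children are marked independently, so $q_j\le M^{2r}q_{j-1}^2$, and hence
$$q_j\le M^{-2r}\theta^{2^j}.$$
Summing over $j$ gives I. Also $q_t\le10^{-\log n}\le n^{-2}$, and $U(K)$ has $O(n)$ blocks of rank $t$. So none of them is marked, except with probability $O(1/n)$.

A chain of diameter at least $\epsilon$ through $x\in K$ reaches distance $\epsilon/2$ from $x$. Follow it from $x$ until it first enters a $t$-block not touching that of $x$. This part lies in $U(K)$, and Lemma 2 applies to it. ∎

**Theorem 1.** Let $r\ge2$, let $K$ be a compact subset of an open set $G$, and let $\epsilon>0$.

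I. For $0<\eta\le1/2$ there is a constant $\rho_1\ge1$, depending only on $\eta$, $r$, and $b/a$, with the following property. Suppose that $G$ is connected, that $\rho f\ge\rho_1$ on $G$, and that $E\subset G$ has $P(E)>0$. Then with high probability there is a *big cluster* that contains more than a fraction $1-\eta$ of the sample points in $E$, passes within $\epsilon$ of every point of $K$, and includes every chain of diameter at least $\epsilon$ that meets $K$.

II. If $\rho f\le\rho_0=M^{-2r}/10$ on $G$, then with high probability no chain of diameter at least $\epsilon$ meets $K$.

*Proof.* For II, mark the occupied cells. Lemma 3 applies with $\theta=1/10$, and the core contains no sample point.

For I, put $\theta=\eta/5$. Since $G$ is open and connected, $K$ may be enlarged so that it is connected and $P(E\setminus K)\le\theta P(E)$. Divide each cell into $m^r$ equal subcubes, where $m=\lceil2\sqrt r\,b/a\rceil$. Points in equal or face-adjacent subcubes are then linked. Mark a cell if one of its subcubes is empty. Inside $G$ this has probability at most $m^r\exp(-\rho_1/m^r)$, which equals $\theta M^{-2r}$ for
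$$\rho_1=m^r\log(m^rM^{2r}/\theta).$$

On the event of Lemma 3, the core of $U(K)$ is face-connected and all its subcubes are occupied. So all sample points in the core belong to one cluster. This cluster enters every $t$-block that meets $K$, and it includes every chain of diameter at least $\epsilon$ that meets $K$.

It remains to bound the number $Y$ of points of $E\cap K$ outside the core. Mecke's formula for the Poisson process $\Pi$ states that, for measurable $g\ge 0$,
$$\mathbf E\sum_{x\in\Pi}g(x,\Pi)=n\int\mathbf E\,g(x,\Pi\cup\{x\})f(x)\,dx$$
(Last and Penrose 2018, Theorem 4.1). Adding a point never creates a mark, so Lemma 3 gives $\mathbf EY\le2\theta nP(E)$. The contributions of the different $t$-blocks $Q$ to $Y$ are independent, and each is at most a Poisson count with mean $\mu_Q=nP(Q)=n^{o(1)}$. Hence
$$\operatorname{var}Y\le\sum_Q(\mu_Q+\mu_Q^2)\le n^{1+o(1)}.$$
By Chebyshev's inequality, $Y\le3\theta nP(E)$ except with probability $o(n^{-1/2})$.

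All these events transfer to the sample. There, by the law of large numbers, the cluster misses a fraction at most $4\theta+o(1)<\eta$ of the points in $E$. ∎

*Note.* The half-space $\{x_r\ge0\}$ is a union of $t$-blocks. Intersecting $U(K)$ with it, the same proof gives I when $G$ is relatively open in the half-space and only chains in the half-space are considered.

## 3. CONSISTENCY OF SINGLE LINKAGE

A *high-density cluster* is a component of a set $\{f\ge c\}$. Following Hartigan, write $v(A)=\inf_Af$, and write $s(A,B)$ for the supremum of $v(S)$ over the high-density clusters $S$ that include both $A$ and $B$.

A *base* for a high-density cluster $A$ is a connected open set $G_A$ on which $f\ge v(A)/2$ and whose closure includes $A$. There are two main cases.

- If $f$ is continuous, every cluster $A\ne R^r$ has a base that includes it, namely a component of $\{f>v(A)/2\}$.
- If $A$ is the closure of its connected interior, that interior is a base.

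Call the base *$\Lambda$-Lipschitz* if, near each point of $A\setminus G_A$ and after a rotation, it is the region above the graph of a function on $R^{r-1}$ with Lipschitz constant $\Lambda$. In the first case there are no such points, and $\Lambda=0$ will do.

**Theorem 2.** Let $A$ and $B$ be disjoint high-density clusters with interior points, included in a high-density cluster $S\ne R^r$. Put $v=\min\{v(A),v(B)\}$.

I. Let $r=1$, and suppose that $d$ is euclidean or that $s(A,B)<(a/b)v$. With high probability there are disjoint single-linkage clusters containing all sample points in $A$ and all sample points in $B$, respectively.

II. Let $r\ge2$, and let $S$ have a base $G_S$. The smallest single-linkage cluster containing all sample points in $A$ contains a fraction of those in $G_S$ that tends to one in probability. It thus contains nearly all sample points in $B$ if $P(B\setminus G_S)=0$. This condition holds when $f$ is continuous, and when $S$ is the closure of its connected interior and has a null boundary.

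III. Let $r\ge2$, and let $A$ and $B$ have bases. There is $k>0$, depending only on $r$ and $b/a$, for which $s(A,B)\le kv$ implies the following. There are $\gamma>0$ and single-linkage clusters $A_n$, $B_n$ of a common level such that, for each $\epsilon>0$, with high probability:

- (i) $d(x,y)>\gamma$ for all $x\in A_n$ and $y\in B_n$.
- (ii) $A_n$ contains more than half of the sample points in $A\cap G_A$, a set of positive probability, and passes within $\epsilon$ of every point of $A$.
- (iii) Every other cluster of that level meeting a given compact subset of $G_A$ has diameter less than $\epsilon$. For continuous $f$ this subset may be $A$ itself.
- (iv) If the bases are $\Lambda$-Lipschitz, and $k$ is allowed to depend on $\Lambda$, then $A_n$ includes every chain in $A$ of diameter at least $\epsilon$. So all other clusters of that level in $A$ have diameter less than $\epsilon$.

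Statements (ii) to (iv) hold also for $B_n$ and $B$.

*Proof.* For I, some point between the intervals $A$ and $B$ has $f<(a/b)v$. Otherwise their convex hull lies in a cluster of value at least $(a/b)v$. This contradicts the bound on $s(A,B)$ or, in the euclidean case $a=b$, the maximality of $A$ and $B$. By semicontinuity, $f\le u$ on an interval $J$ between $A$ and $B$, for some $0<u<(a/b)v$. Choose $\tau$ with $1/v<\tau<a/(bu)$, put $\ell=\tau(\log n)/n$, and link at level $b\ell$.

The probability that some sample point is followed by an empty interval of length $\ell$ inside $A$ or $B$ is at most $n(1-v\ell)^{n-1}\to0$. So, with high probability, the points in $A$ lie in one cluster, as do those in $B$.

On the other hand, $J$ includes of order $n/\log n$ disjoint intervals of length $b\ell/a$. For the Poisson process each is empty, independently, with probability at least $n^{-\beta}$, where $\beta=u\tau b/a<1$. So one of them is empty, except with probability $\exp(-n^{1-\beta-o(1)})$. No link crosses that interval, proving I.

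For II, a ball in $A$ meets $G_S$, so $P(A\cap G_S)>0$. Take any $\eta\le 1/2$ smaller than this probability. Apply Theorem 1 with $E=G=G_S$ and $\rho=2\rho_1/v(S)$. With high probability the big cluster misses less than a fraction $\eta$ of the points in $G_S$, and so it meets $A$. By Lemma 1 it also misses some sample point in $A$. A cluster containing all sample points in $A$ thus meets the big cluster without being included in it. It must therefore include the big cluster. Since $\eta$ is arbitrarily small, II follows.

For III, take $\eta=1/2$, and put
$$\rho=2\rho_1/v,\qquad c=\rho_0/\rho,\qquad k=\rho_0/(4\rho_1).$$
Then $\rho f\ge\rho_1$ on both bases. As before, $P(A\cap G_A)>0$. Let $A_n$ be the big cluster for $G=G_A$ and $E=A\cap G_A$. It holds a majority of the points in $E$, so it does not depend on the choice of $K$ or $\epsilon$. Define $B_n$ likewise. Theorem 1 gives (iii) directly. It gives (ii) on taking for $K$ a finite subset of $G_A$ that comes within $\epsilon/2$ of every point of $A$, with $\epsilon/2$ in place of $\epsilon$.

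Since $s(A,B)<c<v$, the sets $A$ and $B$ lie in different components of the compact set $\{f\ge c\}$. That set therefore splits into disjoint compact sets $F\supset A$ and $F'\supset B$. (This is immediate for finitely many components, and holds in general because the components of a compact set are its quasi-components.) Let $3w$ be the distance between $F$ and $F'$, and put
$$K=\{x: w\le\operatorname{dist}(x,F)\le2w\}.$$
This compact shell lies in the open set $\{f<c\}$, where $\rho f\le\rho_0$. Once $h<w$, a chain from $A$ or $B$ that reaches or passes the shell has a point in it and has diameter at least $w$. By Theorem 1, with high probability there is no such chain. So $A_n$ and $B_n$ lie on opposite sides of the shell, proving (i) with $\gamma=aw$.

Only (iv) remains, and for continuous $f$ it is contained in (iii). In general, compute $\rho_1$ with $(1+\Lambda)^2b/a$ in place of $b/a$. Near $x\in A\setminus G_A$, let the boundary be the graph of $g$, and change coordinates by $(y',y_r)\mapsto(y',y_r-g(y'))$. This preserves volume and changes distances by a factor of at most $1+\Lambda$. In the new coordinates the bounds on $d$ are $a/(1+\Lambda)$ and $b(1+\Lambda)$, the same level corresponds to a larger $\rho$, and the base near $x$ is a half-ball.

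Let $K_x$ be a smaller concentric closed half-ball, and fix $\epsilon'>0$. By the Note, with high probability one cluster comes close to every point of $K_x$ and includes every chain in the half-ball that has diameter at least $\epsilon'$ and meets $K_x$. This cluster is $A_n$, by (iii) applied to a ball interior to $K_x$.

Finitely many of the sets $K_x$, together with one compact subset of $G_A$, cover $A$. A chain in $A$ of diameter at least $\epsilon$ that meets the compact subset belongs to $A_n$ by (iii). One that meets some $K_x$ has a part through $K_x$ that stays in the half-ball and has diameter at least $\epsilon'$, provided $\epsilon'$ was chosen small enough. It too belongs to $A_n$. ∎

## 4. INTERPRETING THE HYPOTHESES

Hartigan assumes that each set $\{f\ge c\}$ is a finite union of compact sets with connected interiors, and allows any distance comparable to the euclidean one. Theorem 2 drops the finiteness but adds conditions on $d$ and on the clusters. The following examples satisfy his assumptions and show that the additions cannot simply be omitted.

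*The distance on the line.* Let $f=2/5$ on $A=[0,1]$ and $B=[2,3]$, and $f=1/5$ between them. Let $d$ be length, multiplied by 4 inside $A\cup B$. Measured by $d$, the density is $1/10$ on $A$ and $1/5$ in the valley. Link at level $7.5(\log n)/n$. By the two estimates in the proof of I, with high probability the points in $A$ are not all connected, but a chain runs from $A$ to $B$. So any cluster containing all the points in $A$ reaches $B$, and full consistency fails.

*The base.* Place three unit squares in a row, with densities proportional to $1,k,1$, and call the outer ones $A$ and $B$. Enlarge $B$ by a line segment leading to a distant nowhere dense continuum of positive area, giving both the density of $B$. Then $B$ is still compact with connected interior. But the points in $A$ are connected long before any link reaches the continuum, so II fails. No sample point comes near the middle of the segment, so III fails too.

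*The boundary.* Use the same three squares without the enlargement, and let $c$ be the density on the outer ones. Attach to the free end of $A$ a comb of density $c\rho_1/\rho_0$. In suitable coordinates, the comb is the closure of the union of $[0,1]\times[-1,0]$ with the teeth and corridors
$$T_j=[2^{-j},\tfrac32\,2^{-j}]\times[1,2],\qquad N_j=[2^{-j},2^{-j}+2^{-5j}]\times[0,1],\qquad j\ge1.$$
All clusters other than the plane are closures of connected interiors and have null boundaries.

Suppose that disjoint $A_n$ and $B_n$ hold positive fractions of the points in $A$ and $B$, and that $A_n$ comes close to every point of $A$. By Theorem 1, the level of $A_n$ then corresponds, with high probability, to a $\rho$ between $\rho_0/c$ and a constant. Choose $j$ with $2^{-j}$ of order $n^{-1/4}$. The proof of Theorem 1, applied to a column of $t$-blocks in $T_j$, gives a chain there of diameter at least $1/2$. With high probability $N_j$ is empty, and then all sample points outside $T_j$ are at least $2^{-j}/4$ away from it. So $A$ includes a second cluster of diameter at least $1/2$, however small $k$ is.

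## 5. IMPROVING THE CONDITIONS

The conditions of Theorem 2 are not claimed to be the weakest possible. For a discontinuous density whose clusters have cusps, for instance, the theorem gives (i) to (iii) but leaves (iv) undecided. The constant $k$ is explicit but very small, since the argument uses only cells that are almost always full or almost always empty. Shallow valleys require information near the critical density, as in Penrose (1995).

## REFERENCES

CHAUDHURI, K., DASGUPTA, S., KPOTUFE, S., and VON LUXBURG, U. (2014), "Consistent Procedures for Cluster Tree Estimation and Pruning," *IEEE Transactions on Information Theory*, 60, 7900–7912.

CHAYES, J.T., CHAYES, L., and DURRETT, R. (1988), "Connectivity Properties of Mandelbrot's Percolation Process," *Probability Theory and Related Fields*, 77, 307–324.

DURAND, B., ROMASHCHENKO, A., and SHEN, A. (2012), "Fixed-Point Tile Sets and Their Applications," *Journal of Computer and System Sciences*, 78, 731–764.

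GOUÉRÉ, J.-B. (2008), "Subcritical Regimes in the Poisson Boolean Model of Continuum Percolation," *Annals of Probability*, 36, 1209–1220.

HARTIGAN, J.A. (1977), "Distribution Problems in Clustering," in *Classification and Clustering*, ed. J. Van Ryzin, New York: Academic Press.

——— (1981), "Consistency of Single Linkage for High-Density Clusters," *Journal of the American Statistical Association*, 76, 388–394.

LAST, G., and PENROSE, M.D. (2018), *Lectures on the Poisson Process*, Cambridge: Cambridge University Press.

MITZENMACHER, M., and UPFAL, E. (2005), *Probability and Computing*, Cambridge: Cambridge University Press.

PENROSE, M.D. (1995), "Single Linkage Clustering and Continuum Percolation," *Journal of Multivariate Analysis*, 53, 94–109.

——— (2003), *Random Geometric Graphs*, Oxford: Oxford University Press.

SAPOZHNIKOV, A. (2017), "Random Walks on Infinite Percolation Clusters in Models With Long-Range Correlations," *Annals of Probability*, 45, 1842–1898.

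TIMÁR, Á. (2013), "Boundary-Connectivity via Graph Theory," *Proceedings of the American Mathematical Society*, 141, 475–480.
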